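# A Short Multiplier-Free Proof of Convergence to the Nash Bargaining Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Yaïche, Mazumdar, and Rosenberg proved that a link pricing algorithm with a constant step-size below an explicit threshold drives the rates of elastic connections to the Nash bargaining solution. We give a short, self-contained proof of their theorem for the same step-sizes and all nonnegative initial prices. As in their theorem, updates are synchronous, peak rates exceed minimum rates, and the minimum rates leave spare capacity on every link. The proof applies proportional fairness to the accumulated traffic. It needs no dual function, no existence theorem for Lagrange multipliers, and no convergent subsequences, and it bounds the total squared error explicitly. The argument extends to users with positive budgets, and the existence of equilibrium prices then follows as a consequence.

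**Index Terms—** Bandwidth allocation, Nash bargaining solution, pricing, proportional fairness, Uzawa's method.

## I. INTRODUCTION

Elastic connections can share a network through a simple feedback rule. Each link raises its price when it is overloaded and lowers it otherwise, and each source chooses its rate from the total price of its route. Yaïche, Mazumdar, and Rosenberg [1] studied such a rule for connections with minimum and peak rates. Their main convergence theorem [1, Prop. 4.1] states that, for step-sizes below an explicit threshold, the rates tend to the Nash bargaining solution (NBS) [2]. Related algorithms are due to Kelly, Maulloo, and Tan [3] and to Low and Lapsley [4].

Three methods of analysis are well established. The first, used in [1] and [4], treats the algorithm as gradient projection on a dual problem. It rests on strong duality, smoothness of the dual function, the descent lemma, and a compactness argument. Lu and Johansson [5] obtain convergence rates along these lines.

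The second is the classical analysis of Uzawa's method [6], [7, Sec. 9.4], of which this algorithm is an instance. It gives the shortest earlier proof that we know. One obtains an equilibrium price vector from the Kuhn–Tucker theorem, shows that it is a fixed point of the update, and estimates the squared distance to it.

The third is Lyapunov drift analysis, which follows the squared norm of the prices. The work of Yu and Neely [8] on strongly convex programs is the closest to ours in technique. It too relies on a Lagrange multiplier, whose existence is assumed.

Analyses without multipliers exist in other settings. Malitsky [9] gives one for the running averages of the primal-dual hybrid gradient method. The preprint [10] studies Uzawa's method through dual functions whose optimum need not be attained.

In this paper, we prove the theorem of [1] directly from *proportional fairness* [11], which follows from the definition of the NBS by one differentiation. The idea is to bound the drift by a *linear* function of the current rates, minus a squared error. Summed over time, the linear terms depend only on the accumulated traffic. After rescaling, that traffic is a feasible allocation, so proportional fairness bounds their sum. This step replaces the multiplier, and the rest is elementary algebra.

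Section II describes the model. Section III states the theorem and compares the proof with earlier ones. Section IV treats user budgets and recovers the equilibrium prices. The Appendix contains the convergence proofs in full. No result from the references is used in any proof.

## II. BASIC FRAMEWORK

There are $N$ connections and $L$ links. Let $A=(a_{li})$, where $a_{li}=1$ if connection $i$ crosses link $l$ and $a_{li}=0$ otherwise. Connection $i$ crosses $N(i)=\sum_l a_{li}\ge1$ links and has minimum rate $\mathrm{MR}_i$ and peak rate $\mathrm{PR}_i$. Link $l$ has capacity $C_l$. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm.

We measure a rate vector $x$ by its excess $y=x-\mathrm{MR}$, and put

$$r=\mathrm{PR}-\mathrm{MR},\qquad c=C-A\,\mathrm{MR},\qquad c_{\min}=\min_l c_l .$$

As in [1], we assume throughout that all $r_i$ and $c_l$ are positive. The feasible excess rates form the set

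$$Y=\{y\in\mathbb R^N:\ 0\le y\le r,\ Ay\le c\}.$$

*Definition 2.1:* The Nash bargaining allocation is $\bar x=\mathrm{MR}+z$, where $z$ maximizes $\prod_i y_i$ over $Y$.

This is problem (S) of [1]. Since $Y$ is compact and contains all sufficiently small positive vectors, a maximizer exists and all its components are positive. We fix any maximizer $z$. Its uniqueness will follow from the convergence theorem.

*Lemma 2.1 (proportional fairness [11]):* For every $y\in Y$,

$$\sum_{i=1}^N \frac{y_i}{z_i}\le N. \tag{1}$$

*Proof:* Since $Y$ is convex, the function $s\mapsto\sum_i\ln(z_i+s(y_i-z_i))$ on $[0,1)$ is largest at $s=0$. Its derivative there, $\sum_i y_i/z_i-N$, is therefore nonpositive. $\square$

## III. CONVERGENCE OF THE DISTRIBUTED ALGORITHM

### A. Algorithm and Main Result

Fix a step-size $\gamma>0$ and initial link prices $\mu^{(0)}\in\mathbb R_+^L$. At iteration $k$, the route prices are $p^{(k)}=A^{T}\mu^{(k)}$ and the rates are $x^{(k)}=\mathrm{MR}+y^{(k)}$, where

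$$y_i^{(k)}=\min\{r_i,\ 1/p_i^{(k)}\} \tag{2}$$

with $1/0=\infty$. The links then set

$$\mu^{(k+1)}=\big[\mu^{(k)}+\gamma\,(Ay^{(k)}-c)\big]^+ , \tag{3}$$

where $[s]^+=\max(0,s)$ in each component. These are equations (9)–(11) of [1]. The constant in the step-size condition of [1] is

$$K=\sqrt L\,\sum_{i=1}^N r_i^2\,N(i).$$

The following is [1, Prop. 4.1], with an error bound added.

*Proposition 3.1:* For every $\mu^{(0)}\in\mathbb R_+^L$ and every $\gamma\in(0,2/K)$, the rates generated by (2) and (3) satisfy

$$\sum_{k=0}^\infty\sum_{i=1}^N\left(\frac{x_i^{(k)}-\bar x_i}{r_i}\right)^2\le\frac{\|\mu^{(0)}\|^2+(N/c_{\min})^2}{\gamma\,(2-\gamma K)} . \tag{4}$$

In particular, $x^{(k)}\to\bar x$.

The two-step proof is in Part A of the Appendix.

### B. Relation to Earlier Proofs

*Remark 3.1:* Step 1 of the proof is the expansion of a square familiar from Uzawa's method, taken about the origin instead of an equilibrium price. The classical argument first needs the Kuhn–Tucker theorem, usually derived from Farkas' lemma or a separation theorem. It then rewrites complementary slackness as a fixed-point equation and uses the nonexpansiveness of the projection. Here Lemma 2.1 and the rescaling in Step 2 take the place of these ingredients.

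*Remark 3.2:* The Lyapunov function $\|\mu\|^2$, the bound on accumulated overload by the current price, and the final completion of a square all appear in [8, Lemmas 3–6]. That analysis compares objective values, bounds them with a multiplier, and covers half of the classical Uzawa step-size range. Shrinking a nearly feasible vector toward a strictly feasible one is also a standard device.

Our contribution is to combine the linear bound (8) with proportional fairness of the accumulated traffic, as in (9). This removes the multiplier and gives convergence of the rates themselves for all $\gamma\in(0,2/K)$.

## IV. PRICING WITH USER BUDGETS

Following [1, Sec. V], let user $i$ have a budget $B_i$. Users with zero budget are held at their minimum rates and can be omitted, so we assume that all $B_i>0$. In this section, $z$ maximizes $\prod_i y_i^{B_i}$ over $Y$, so that $\mathrm{MR}+z$ is the asymmetric NBS. The source rule becomes

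$$y_i^{(k)}=\min\{r_i,\ B_i/p_i^{(k)}\}. \tag{5}$$

Define

$$\kappa=\min\left\{\sum_{i=1}^N\frac{r_i^2N(i)}{B_i},\ \ \max_i\frac{r_i}{B_i}\sum_{l=1}^L a_{li}c_l\right\}.$$

*Proposition 4.1:* For every $\mu^{(0)}\in\mathbb R_+^L$ and every $\gamma\in(0,2/\kappa)$, the iteration given by (5) and (3) has bounded prices, and $y^{(k)}\to z$.

The proof is in Part B of the Appendix.

*Remark 4.1:* For unit budgets, $\kappa\le K$, and the difference can be large. On one link with excess capacity $c$, shared by $N$ users with the same excess peak rate $r$, we have $K=Nr^2$ but $\kappa\le rc$. The step-size therefore need not shrink as users are added.

We can now recover the equilibrium prices of [1, Props. 3.1 and 5.1] from the algorithm.

*Proposition 4.2:* Let $\bar\mu$ be any limit point of the bounded price sequence in Proposition 4.1, and let $\alpha=A^T\bar\mu$. Then:

1. $z_i=\min\{r_i,\ B_i/\alpha_i\}$ for every $i$.
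2. $\bar\mu_l\,(Az-c)_l=0$ for every $l$.
3. $z$ maximizes the revenue $\alpha^Ty$ over $Y$, and the congestion charge $\alpha_iz_i$ is at most $B_i$.

*Proof:* Passing to the limit in (5) along a subsequence gives the first statement.

If $(Az)_l<c_l$, there is an $\varepsilon>0$ such that $(Ay^{(k)}-c)_l\le-\varepsilon$ for all large $k$. By (3), the price of link $l$ then reaches zero and stays there. This gives the second statement.

Finally, every $y\in Y$ satisfies $\alpha^Ty=\bar\mu^TAy\le\bar\mu^Tc=\bar\mu^TAz=\alpha^Tz$. The bound $\alpha_iz_i\le B_i$ follows from the first statement. $\square$

## V. CONCLUSION

The convergence theorem of [1] follows from one drift inequality and one application of proportional fairness. Equilibrium prices need not be constructed beforehand, since they arise as limit points of the algorithm. Like the original theorem, these results concern synchronous updates in a static network. Feedback delays and measurement noise are not covered.

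## APPENDIX

### A. Proof of Proposition 3.1

Put $e_k=\sum_i(y_i^{(k)}-z_i)^2/r_i^2$ and $M=N/c_{\min}$.

*Step 1: One iteration.* Write $\mu,p,y$ for the values at iteration $k$, and let $d=y-z$. Since $Az\le c$, the update (3) gives $0\le\mu^{(k+1)}\le[\mu+\gamma Ad]^+$. Hence

$$\|\mu^{(k+1)}\|^2\le\|\mu+\gamma Ad\|^2=\|\mu\|^2+2\gamma\,p^Td+\gamma^2\|Ad\|^2. \tag{6}$$

The Cauchy–Schwarz inequality on each link gives

$$\|Ad\|^2\le\sum_l\Big(\sum_i a_{li}r_i^2\Big)e_k\le Ke_k .$$

By (2), either $p_i=1/y_i$, or else $p_i<1/y_i$ and $d_i=r_i-z_i\ge0$. In both cases,

$$p_id_i\le\frac{d_i}{y_i}=\frac{d_i}{z_i}-\frac{d_i^2}{y_iz_i}\le\frac{y_i}{z_i}-1-\frac{d_i^2}{r_i^2}, \tag{7}$$

where the last step uses $0<y_i,z_i\le r_i$. Substituting these bounds in (6), we obtain

$$\|\mu^{(k+1)}\|^2-\|\mu^{(k)}\|^2+\gamma(2-\gamma K)\,e_k\le2\gamma\Big(\sum_i\frac{y_i^{(k)}}{z_i}-N\Big). \tag{8}$$

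*Step 2: Accumulated traffic.* For $n\ge1$, let

$$w=\sum_{k<n}y^{(k)},\qquad t=n+\frac{\|\mu^{(n)}\|}{\gamma\,c_{\min}} .$$

By (3), $\gamma(Ay^{(k)}-c)\le\mu^{(k+1)}-\mu^{(k)}$. Summing and using $\mu^{(0)}\ge0$ gives $Aw\le nc+\mu^{(n)}/\gamma\le tc$. Also $0\le w\le nr\le tr$. Thus $w/t\in Y$, and (1) yields

$$\sum_i\frac{w_i}{z_i}-nN\le(t-n)N=\frac{M}{\gamma}\,\|\mu^{(n)}\|. \tag{9}$$

Now sum (8) over $k<n$ and apply (9):

$$\gamma(2-\gamma K)\sum_{k<n}e_k\le\|\mu^{(0)}\|^2+2M\|\mu^{(n)}\|-\|\mu^{(n)}\|^2\le\|\mu^{(0)}\|^2+M^2 .$$

Letting $n\to\infty$ proves (4). In particular $e_k\to0$, that is, $x^{(k)}\to\bar x$. $\square$

### B. Proof of Proposition 4.1

Put $B=\sum_iB_i$, and redefine

$$M=\frac{B}{c_{\min}},\qquad e_k=\sum_i\frac{B_i\,(y_i^{(k)}-z_i)^2}{r_iz_i}.$$

Differentiating $\sum_iB_i\ln(z_i+s(y_i-z_i))$ at $s=0$, as in Lemma 2.1, gives $\sum_iB_iy_i/z_i\le B$ for all $y\in Y$.

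Inequality (6) is unchanged. The Cauchy–Schwarz inequality, together with $z\le r$ and $Az\le c$, gives the two bounds

$$(Ad)_l^2\le e_k\sum_i\frac{a_{li}r_iz_i}{B_i}\le e_k\sum_i\frac{a_{li}r_i^2}{B_i},$$

$$(Ad)_l^2\le(Az)_l\sum_i\frac{a_{li}d_i^2}{z_i}\le c_l\sum_i\frac{a_{li}d_i^2}{z_i}.$$

Summing each over $l$ shows that $\|Ad\|^2\le\kappa e_k$. By (5), the counterpart of (7) is

$$p_id_i\le\frac{B_id_i}{y_i}\le B_i\Big(\frac{y_i}{z_i}-1-\frac{d_i^2}{r_iz_i}\Big).$$

Therefore

$$\|\mu^{(k+1)}\|^2-\|\mu^{(k)}\|^2+\gamma(2-\gamma\kappa)\,e_k\le2\gamma\Big(\sum_i\frac{B_iy_i^{(k)}}{z_i}-B\Big).$$

With $w$ and $t$ as in Step 2, we again have $w/t\in Y$, so $\sum_iB_iw_i/z_i-nB\le M\|\mu^{(n)}\|/\gamma$. Summing over $k<n$ and completing the square gives

$$\big(\|\mu^{(n)}\|-M\big)^2+\gamma(2-\gamma\kappa)\sum_{k<n}e_k\le\|\mu^{(0)}\|^2+M^2 .$$

Hence the prices are bounded and $e_k\to0$, so $y^{(k)}\to z$. $\square$
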